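# How Often Does Combined Global and Local Search Switch Regions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Combined Global and Local search for Optimization (CGLO) algorithm of Meng, Wang and Ng minimizes a noisy function by searching one region at a time. Its switching criterion, which penalizes nearby design points, is meant to keep any one region from absorbing the budget. We ask how often this criterion changes the region. We study the exact form of the algorithm on an objective drawn from its own Gaussian process model, with capped local searches, growing replication and regular interior regional minimizers. With the Gaussian correlation function, CGLO switches only finitely many times, in every dimension. As a result, it misses the global minimum with positive probability. With Matérn local models of smoothness $\nu>2$, the number of switches made while placing $N$ points has exact order $(\log N)^{d/(2\nu)}$. A steep region then starves the shallow ones: for every $\gamma>0$, with positive probability the region containing the global minimum receives at most $N^\gamma$ points. A small change to the penalty restores convergence in the Gaussian case.

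**Keywords:** simulation optimization; Gaussian process; expected improvement; switching criterion

## 1. Introduction

Simulation optimization seeks to minimize a mean response $f$ over a compact subset of $\mathbb R^d$ using noisy evaluations. A common approach models $f$ as a Gaussian process (GP) and chooses design points by expected improvement (EI) (Jones et al. 1998). For stochastic simulations, Quan et al. (2013) proposed a modified criterion, mEI, which leaves the noise out of the predictive variance and controls it through a separate replication step.

Meng et al. (2022) built the CGLO algorithm on this criterion. They divide the design space into regions and use the Additive Global and Local GP (AGLGP) model. A global criterion, gEI, selects a region, and mEI places points inside it. The gEI value of a candidate point falls as design points collect near it, and the search moves on when another region has a better candidate. Their Lemma 2 states that every region is selected infinitely often, and their Theorem 1 states that the best sample mean converges to the global minimum.

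Much is known about EI without a partition. For exact evaluations, Vazquez and Bect (2010) prove that the design is dense for kernels such as the Matérn family, and Bull (2011) gives convergence rates. Yarotsky (2013) constructs a smooth function of one variable on which EI with the Gaussian kernel fails. Bect et al. (2019) show that such failures have prior probability zero for every continuous GP. Liu (2027) gives conditions under which noise-free Matérn EI keeps a positive fraction of its points away from the optimum. With noise and finitely many alternatives, Ryzhov (2016) shows that EI samples inferior alternatives only logarithmically often. Wang et al. (2026) obtain regret bounds for a noisy EI with a quantile incumbent.

For partitioned models, Dondjio and Karvonen (2026) study regional allocation by local EI under assumed decay rates. To our knowledge, no earlier work determines how a neighbor-count penalty divides the search among regions.

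We study this question and make three contributions:

1. For the Gaussian correlation, we prove that CGLO stops switching. Unlike ordinary EI, it therefore fails with positive probability under its own prior.
2. For Matérn correlations, we find the exact order of the number of switches.
3. We bound the share of each region by a quantity that does not depend on how low the region lies.

The results concern CGLO with fixed hyperparameters and inducing points, exact conditional moments and exact maximization of mEI. They are asymptotic and do not conflict with the finite-budget experiments of Meng et al.

Section 2 explains the mechanism, and Section 3 specifies the model and algorithm. Section 4 treats the local search. Section 5 states the main results, and Section 6 concludes. The proofs are in the appendices.

## 2. Overview of the Switching Behavior

Consider two regions and an objective close to $|x-x_1^*|^2-1$ on the first and $100|x-x_2^*|^2$ on the second. The first region is better, and the second is steeper.

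The gEI criterion is an EI factor multiplied by a penalty. The EI factor has a positive limit, because the inducing-point variance does not vanish. The penalty decays exponentially in the neighbor count. In the long run, CGLO therefore selects the region whose least-visited candidate has the fewest neighbors, up to a bounded offset.

That count rises only when mEI places a point near the candidate. Suppose the candidate is far from the regional minimizer. Then CGLO can leave the region only after the local search has sampled a part that it already knows to be poor. This wait is longer in the steep region, so the steep region takes most of the budget.

For the Gaussian correlation, the wait eventually becomes infinite. Replication noise scatters the points near the regional minimizer into general position. These points drive the noise-free variance down across the whole region, and mEI stops exploring.

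## 3. Model and Algorithm

### 3.1. AGLGP Model Review

The regions $D_1,\dots,D_K$, with $K\ge2$, are compact convex sets with nonempty disjoint interiors. A shared boundary point is treated as a separate point of each region. We set the known prior mean to zero and write

$$f(x)=f_g(x)+h_k(x)\quad(x\in D_k),\qquad f_g(x)=\mathbf g(x)'\mathbf G^{-1}\mathbf y_g .$$

Here $z_1,\dots,z_m$ are $m\ge2$ distinct inducing points, and $R_g$ is a Gaussian covariance with parameter vector $\theta>0$. Further, $\mathbf g(x)=(R_g(x,z_i))_i$, $\mathbf G=(R_g(z_i,z_j))_{ij}$ and $\mathbf y_g\sim N(0,\mathbf G)$.

The local processes $h_k$ are centered, stationary, and independent of each other and of $\mathbf y_g$. Their variances are $\tau_k^2$. We consider two cases for their covariances $R_k$.

- **Case (G):** $R_k(x,x')=\tau_k^2\exp\{-\sum_j\alpha_{kj}(x_j-x'_j)^2\}$ with $\theta\le\alpha_k$, as in Meng et al.
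- **Case (M):** each $R_k$ is Matérn, with a common smoothness $\nu>2$.

In both cases $f$ is $C^2$ on each region, and the entries of $\mathbf g$ lie in the reproducing kernel Hilbert space $H_k$ of $R_k$. A replication at $x$ returns $f(x)$ plus independent normal noise whose variance is known, continuous and positive. We write $f_k^*=\min_{D_k}f$ and $f^*=\min_kf_k^*$.

### 3.2. The CGLO Algorithm

Data arrive in batches $t=1,2,\dots$. A batch is either one new design point with $r_{\min}$ replications or one Allocation Step. Let $\mathcal F_t$ be the history after batch $t$. We call $t$ a *search time* of $D_k$ if batch $t+1$ adds a point to $D_k$. Table 1 lists the notation.

**Table 1. Key notation at time $t$**

| Notation | Definition |
|---|---|
| $N_t$; $n_t(k)$ | Number of design points in total; in $D_k$ |
| $\mu_t$ | The predictor $\mathbb E[f\mid\mathcal F_t]$ |
| $s_t(x)$ | Kriging standard deviation of $h_k(x)$ given exact values at the design points of $D_k$ |
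| $y_t$ | Smallest value of $\mu_t$ at the design points of the region, attained at the *incumbent* |
| $W_t$ | Largest mEI value in the region |
| $c_t(x)$ | Number of design points in the neighborhood of the candidate $x$ |
| $S_t$ | Number of *switches*, that is, iterations whose region differs from the preceding one |

There are finitely many candidates. The neighborhood of a candidate $x\in D_k$ is $\{x'\in D_k:|x'-x|<r_0\}$, with $r_0>0$ fixed. Let $\Psi(a,s)=\mathbb E(a+sZ)^+$ for a standard normal $Z$. For a fixed $v>0$, the two criteria are

$$mEI_t(x)=\Psi\big(y_t-\mu_t(x),s_t(x)\big),\qquad gEI_t(x)=a_t(x)\,p(c_t(x)),$$

where $p(c)=(1+e^{c/v-5})^{-1}$ and

$$a_t(x)=\Psi\big(\min_i\hat y_g(z_i)-\hat y_g(x),\ \hat s_g(x)\big).$$

Here $\hat y_g=\mathbb E[f_g\mid\mathcal F_t]$ and $\hat s_g^2(x)=\Lambda(x)+\operatorname{Var}(f_g(x)\mid\mathcal F_t)$, with $\Lambda(x)=R_g(x,x)-\mathbf g(x)'\mathbf G^{-1}\mathbf g(x)$. Our choice of incumbent makes mEI vanish at the design points, as Meng et al. require.

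**Algorithm 1 (CGLO).** Start with at least one design point and one candidate in each region. Repeat the following steps, breaking ties by a fixed measurable rule.

1. *Global Search Step.* Select a candidate $x_g^0$ that maximizes gEI.
2. *Local Search Step.* Add a maximizer of mEI in the region of $x_g^0$. Repeat until some candidate in another region has gEI at least $gEI(x_g^0)$, or until $n_{\max}\le\infty$ points have been added.
3. *Allocation Step.* Bring each of the $N$ design points to at least $\kappa_N$ replications, where $\kappa_N\to\infty$. Further replications may be added.

Since $t/2\le N_t\le t+N_0$, rates in $t$ are also rates in the number of design points.

Meng et al. approximate the conditional moments by a two-stage fit and regenerate the inducing points. We do not analyze that implementation. They also truncate predictions at loose bounds. Our predictions are almost surely bounded over the whole run (Lemma 1), so wide truncation bounds leave the run unchanged with probability close to one.

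**Assumption 1.** (a) For candidates $x,x'$ in different regions and every $i$, the vectors $\mathbf g(x)-\mathbf g(z_i)$ and $\mathbf g(x')-\mathbf g(z_i)$ are linearly independent. (b) Each region has an interior point at distance greater than $r_0$ from one of its candidates.

We assume this throughout. By analyticity, part (a) holds for almost every candidate set. It implies that no candidate is an inducing point, so $\Lambda>0$ at every candidate.

A *refresh* is an Allocation Step that gives at least one replication to every existing design point.

**Assumption 2.** The cap $n_{\max}$ is finite, and the replication numbers of each Allocation Step are fixed at its start. For some integer $J$, every $J$ consecutive batches include a refresh, and at most $t^J$ replications have been run by any time $t\ge J$.

A finite cap is the effort-based criterion of Meng et al. With such a cap, their experimental choice $\kappa_N=\lceil N/10\rceil$ satisfies Assumption 2, because this floor rises at least once in every ten iterations. Their additional fixed allocation budget is also allowed if it is assigned at the start of the step and is not counted toward the floor.

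## 4. Exploration in the Local Search Step

We call $D_k$ *regular* if the following conditions hold:

- $f$ has a unique minimizer $x_k^*$ on $D_k$, which is interior and has a positive definite Hessian.
- No candidate of $D_k$ is at distance exactly $r_0$ from $x_k^*$.
- At least one candidate of $D_k$ is farther than $r_0$ from $x_k^*$. We call such candidates *remote*.

These conditions define a nonempty open subset of $C^2(D_k)$. The prior has full support there, since $H_k$ is dense. Hence all regions are regular with positive probability.

We first show that the local search learns any region it visits infinitely often (Lemma 1). Replication noise keeps the best mEI value from falling too fast (Lemma 2), and this limits exploration (Lemma 3). In case (G), exploration stops in any region that has received enough points (Lemma 4). Below, "late" means beyond an almost surely finite random time.

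**Lemma 1.** *Almost surely, $\mu_t$ converges in $C^2$ on each region, and $a_t(x)\to a_\infty(x)>0$ for each candidate. If $D_k$ is selected in infinitely many iterations, then $s_t\to0$ and $\mu_t\to f$ on $D_k$, and $y_t\to f_k^*$ along its search times.*

**Lemma 2.** *Under Assumption 2, almost surely, every late search time of a regular region satisfies $W_t\ge\exp(-t^{2J})$ in case (G) and $W_t\ge t^{-C_0}$ in case (M), where $C_0=(2\nu)^J(8J+11)$.*

**Lemma 3.** *Under Assumption 2, the following holds almost surely. Let $D_k$ be regular, and let $f-f_k^*\ge\Delta>0$ on $B\subset D_k$. The number of design points in $B$ at time $t$ is $O((\log t)^{d+1})$ in case (G). In case (M) it is at most $C_1(\sqrt{\log t}/\Delta)^{d/\nu}$ for late $t$, with $C_1$ deterministic.*

Let $\ell_t(k)$ be the number of refreshes before time $t$ that are immediately followed by an iteration in $D_k$.

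**Lemma 4.** *In case (G) under Assumption 2, the following holds almost surely. If $D_k$ is regular and $\rho>0$, then at every late search time of $D_k$ with $\ell_t(k)\ge(\log t)^{2d+3}$, the new point lies within $\rho$ of $x_k^*$.*

## 5. Switching and Convergence of CGLO

We next reduce the Global Search Step to a comparison of counts. Define the *level* of a region by

$$I_t(k)=\min\{c_t(x)/v-\log a_\infty(x):x\text{ is a candidate of }D_k\}.$$

**Lemma 5.** *Almost surely, if there are infinitely many iterations, one of the following holds.*

*(i) Some candidate has a bounded count, and there are finitely many switches.*

*(ii) All counts tend to infinity, and every late iteration selects the unique region of smallest level.*

**Theorem 1.** *Consider case (G).*

*(a) Under Assumption 2, CGLO makes finitely many switches almost surely on the event that all regions are regular.*

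*(b) If $d=1$, the same holds without Assumption 2, on the event that at least one region is regular.*

*(c) Suppose that Assumption 2 holds or $d=1$. For every $M>0$, with positive probability every design point satisfies $f(x_i)\ge f^*+M$ and the best sample mean does not converge to $f^*$.*

Thus the conclusions of Lemma 2 and Theorem 1 of Meng et al. fail for the exact algorithm, even when its model is correct. Part (b) covers the uncapped switching criterion and any allocation rule with a diverging floor.

For the second theorem, let $\omega_k=\max_{D_k}f-f_k^*$ be the range of $f$ in $D_k$. Let $\Delta_j$ be the largest, over the candidates of $D_j$, of the infimum of $f-f_j^*$ on the candidate's neighborhood. If $D_j$ is regular, then $\Delta_j>0$.

**Theorem 2.** *Consider case (M) under Assumption 2. Almost surely on the event that some region $D_j$ is regular,*

$$0<\liminf_{t\to\infty}\frac{S_t}{(\log N_t)^{d/(2\nu)}}\le\limsup_{t\to\infty}\frac{S_t}{(\log N_t)^{d/(2\nu)}}<\infty, \tag{1}$$

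*and, for a deterministic constant $C_2$ and every $k$,*

$$\limsup_{t\to\infty}\frac{\log n_t(k)}{\log N_t}\le C_2\Big(\frac{\omega_k}{\Delta_j}\Big)^2. \tag{2}$$

*In particular, for every $\gamma>0$, with positive probability the region containing the global minimum has at most $N_t^\gamma$ design points for all late $t$.*

The right side of (2) does not change when a separate constant is added to $f$ on each region. The bound therefore holds however much better $D_k$ is than $D_j$.

The failure in Theorem 1 has a simple remedy. Take $n_{\max}<\infty$ and add to $c_t(x)$ the number of times that $x$ has been selected. Some candidate is selected infinitely often, and its gEI tends to zero. It has the largest gEI whenever it is selected, so every modified count must diverge. Hence every region is selected infinitely often. Lemma 1 does not depend on the selection rule, and it gives $\inf_if(x_i)=f^*$ almost surely.

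## 6. Conclusion

The switching criterion of CGLO waits for the local search to visit the poor parts of a region, and mEI does so very rarely. The number of switches is finite for the Gaussian correlation and of order $(\log N)^{d/(2\nu)}$ for Matérn correlations. In the first case the global minimum can be missed. In the second, its region can receive an arbitrarily small power of the number of design points.

Three cases remain open. The first is the Gaussian correlation in dimension $d\ge2$ when some regional minimizers lie on boundaries. The second is the uncapped local search outside the setting of Theorem 1(b). The third is the two-stage implementation with regenerated inducing points.

## Appendix A. Kernel Estimates

Fix a region $D$ and drop its index. Let $\mathcal U$ be the unit ball of $H$, and let $\|\cdot\|_\infty$ be the supremum norm on $D$. For a set $X=\{x_1,\dots,x_n\}\subset D$, the noise-free standard deviation is

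$$s_X(x)=\max\{u(x):u\in\mathcal U,\ u|_X=0\}.$$

We use two known covering bounds. For $\eta\le1/2$, the set $\mathcal U$ has an $\eta$-net in $\|\cdot\|_\infty$ with log-cardinality at most $C(\log(1/\eta))^{d+1}$ in case (G) (Kühn 2011), and at most $C\eta^{-d/(\nu+d/2)}$ in case (M) (Birman and Solomyak 1967). The constants in this appendix are deterministic.

**Lemma A.**

*(a) The functions in $\mathcal U$ are uniformly Lipschitz, and $s_X(x)\le C\operatorname{dist}(x,X)$.*

*(b) Let $\varepsilon\le1/2$. In any sequence in $D$, the number of points whose standard deviation given the preceding points is at least $\varepsilon$ is at most $C(\log(1/\varepsilon))^{d+1}$ in case (G) and $C\varepsilon^{-d/\nu}$ in case (M).*

*(c) In case (G), $s_X(x)\ge(C\sqrt n)^{-n}\prod_i|x-x_i|$.*

*(d) In case (M), $s_X(x)\ge c\operatorname{dist}(x,X)^\nu$. If $x_b\in X$ is at distance at least $\varrho\in(0,1]$ from the other points, then $s_X(x)\ge c\varrho^{\nu-1}|x-x_b|$ for $|x-x_b|\le\varrho/2$.*

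*(e) In case (G), suppose that $u\in\mathcal U$ satisfies $|u|\le\eta$ on a subset of $D$ with volume at least $\lambda\in(0,1]$. Then $\|u\|_\infty\le\eta(C/\lambda)^q+C^q/\sqrt{q!}$ for every integer $q\ge1$. If $d=1$, then also $\|s_X\|_\infty\le C^n/\sqrt{n!}$.*

*Proof.* (a) This follows from $\|R(\cdot,x)-R(\cdot,x')\|_H\le C|x-x'|$.

(b) We use a volume argument of the kind given by Li and Siegel (2024). The Gram matrix of $M$ such points has determinant at least $\varepsilon^{2M}$. The values of $\mathcal U$ at these points therefore fill an ellipsoid of volume at least $(2\varepsilon/\sqrt M)^M$. An $\eta$-net covers this ellipsoid by cubes of side $2\eta$. With $\eta=\varepsilon/(2\sqrt M)$, the net must have at least $2^M$ elements. The covering bounds now give the result.

(c) The space $H$ consists of the functions

$$y\mapsto\tau e^{-\sum_j\alpha_j(y_j-x_j)^2}\sum_\beta b_\beta(y-x)^\beta,$$

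with squared norm $\sum_\beta b_\beta^2\,\beta!/(2\alpha)^\beta$. Multiplying a polynomial of degree less than $n$ by $y_j-x_j$ increases this norm by a factor of at most $\sqrt{n/(2\alpha_j)}$. For $x\notin X$, use the polynomial $\prod_i(y-x_i)'(x-x_i)/|x-x_i|$. The resulting function vanishes on $X$, has norm at most $(C\sqrt n)^n$, and equals $\tau\prod_i|x-x_i|$ at $x$.

(d) The norm of $H$ is equivalent to the Sobolev norm of order $\nu+d/2$. Hence $\|\chi(\cdot/\varrho)\|_H\le C\varrho^{-\nu}$ for bounded $\varrho$ and a fixed smooth $\chi$ supported in the open unit ball. For the first bound, center at $x$ and take $\chi(0)=1$. For the second, center at $x_b$ and take $\chi(y)=e'y$ on $|y|\le1/2$, where $e$ is the direction of $x-x_b$.

(e) For $u\in\mathcal U$ and a unit vector $e$,

$$|\partial_e^qu|\le(\operatorname{Var}\partial_e^qh)^{1/2}\le C^q\sqrt{q!}.$$

Polynomial interpolation at $q$ points of a segment in $D$ thus has error at most $C^q/\sqrt{q!}$. Interpolating on $X$ proves the claim for $d=1$.

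Now let $x_0$ maximize $|u|$. By polar coordinates, some segment starting at $x_0$ meets $\{|u|\le\eta\}$ in length at least $c\lambda$. Choose $q$ nodes in this intersection such that the $i$th and $j$th are at least $c\lambda|i-j|/q$ apart. The absolute values of the Lagrange basis polynomials at $x_0$ sum to at most

$$\sum_{i=1}^q\frac{(Cq/\lambda)^{q-1}}{(i-1)!\,(q-i)!}\le(C'/\lambda)^q.$$

This proves the first claim. ∎

In the remaining appendices, constants may depend on the sample path unless they are called deterministic. The function $\Psi$ increases in both arguments and satisfies

$$a^+\le\Psi(a,s)\le a^++s,\qquad a\,\mathbb P(sZ\ge2a)\le\Psi(-a,s)\le s\,e^{-a^2/(2s^2)}\quad(a>0). \tag{3}$$

The first pair of inequalities holds for every real $a$. We also use two facts from Bect et al. (2019, Propositions 2.6 and 2.9). Under a sequential design, the conditional law of a continuous GP is given by the fixed-design Gaussian formulas. Its mean and covariance converge almost surely to those of the Gaussian conditional law given $\mathcal F_\infty$.

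## Appendix B. Proof of Lemma 1

The process $f$ is integrable in $C^2(D_k)$, so the martingale $\mu_t$ converges in that space. Likewise $\hat y_g$ converges, and $\hat s_g^2(x)$ decreases to a limit of at least $\Lambda(x)>0$. Thus $a_t(x)\to a_\infty(x)>0$.

Let $\Gamma\ge1$ bound the values, gradients and Hessians of all the $\mu_t$. Let $X_t$ be the design in $D_k$. By (3) and Lemma A(a),

$$mEI_t(x)\le C\operatorname{dist}(x,X_t). \tag{4}$$

Suppose that $D_k$ is selected infinitely often. By compactness, the distance from each new point to the earlier points tends to zero. Hence $W_t\to0$ along search times, and so $y_t-\min_{D_k}\mu_t\to0$. Since $W_t\ge\Psi(-2\Gamma,s_t(x))$, we also have $s_t(x)\to0$ for every $x\in D_k$.

Fix a time $T$. Apply the noise-free kriging weights for $X_T$ to the sample means at a later time $t$. For a fixed design, this predicts $f(x)$ with mean squared error at most

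$$(1+\mathbb E\|f_g\|_{H_k}^2)\,s_T^2(x)+o(1)\qquad(t\to\infty),$$

because the replication floor diverges. The conditional variance is no larger. Letting $T\to\infty$ gives $\operatorname{Var}(f(x)\mid\mathcal F_t)\to0$. Therefore $\lim\mu_t=f$ almost surely on a countable dense subset of $D_k$, and hence on $D_k$. It follows that $y_t\to f_k^*$. ∎

## Appendix C. Proofs of Lemmas 2 and 3

Both lemmas are trivial for a region that is selected finitely often. Fix a region $D$. The probability bounds below hold without conditioning on its future behavior. We apply them on the event that $D$ is regular and is selected infinitely often. On this event, Lemma 1 shows that the incumbent $x_b$ tends to $x^*$ along search times.

*Step 1: A refresh randomizes the gradient.* Let $A_t(z)$ be the matrix whose columns are the prior covariances $\operatorname{Cov}(\nabla f(z),f(x_i))$, taken over all design points. Call a refresh $t\ge J$ *good* if $|e'A_t(z)|\ge1/t$ for all $z\in D$ and all unit vectors $e$. This property is $\mathcal F_{t-1}$-measurable.

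Every late refresh is good. Indeed, the function $x\mapsto\operatorname{Cov}(\partial_ef(z),f(x))$ on $D$ is the restriction of an element of $H$. It is not identically zero, since $\operatorname{Var}\partial_ef(z)>0$. As $s_t\to0$, it cannot vanish at all design points. The continuous functions $(z,e)\mapsto|e'A_t(z)|$ increase with $t$, so by compactness they are eventually bounded away from zero.

We have $\nabla\mu_t(z)=A_t(z)\mathbf V^{-1}\bar Y$. Here $\bar Y$ is the vector of sample means, and $\mathbf V$ is its fixed-design covariance, which satisfies $\|\mathbf V\|\le Ct$. At a refresh, each sample mean contains a new independent noise term with weight at least $t^{-J}$. At a good refresh, the conditional law of $\nabla\mu_t(z)$ given $\mathcal F_{t-1}$ is thus Gaussian with covariance at least $ct^{-2J-4}I$. For every $\mathcal F_{t-1}$-measurable $z\in D$,

$$\mathbb P\big(|\nabla\mu_t(z)|\le r\mid\mathcal F_{t-1}\big)\le C(t^{J+2}r)^d, \tag{5}$$

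with $C$ deterministic.

*Step 2: Old incumbents.* Take $r=t^{-J-5}$ in (5), and sum over the $O(t)$ design points. By the Borel–Cantelli lemma, $|\nabla\mu_t(x_i)|\ge t^{-J-5}$ at every design point of $D$ and every late refresh.

If $\xi$ is centered normal, $a>0$ and $\delta\le1/2$, then $\mathbb P(|a+\xi|<\delta a)\le\delta$. This holds because a centered normal density is at most $2/(a\sqrt{2\pi e})$ outside $(-a/2,a/2)$.

Each increment of $\nabla\mu_t(x_i)$ is conditionally centered Gaussian. Projecting onto the direction of the previous gradient gives

$$\mathbb P\big(|\nabla\mu_t(x_i)|<t^{-3}|\nabla\mu_{t-1}(x_i)|\mid\mathcal F_{t-1}\big)\le t^{-3}.$$

These events also occur only finitely often.

Call a point *old* if it existed at the latest refresh. At late times, every old point therefore has $|\nabla\mu_t(x_i)|\ge t^{-4J-5}$. If the incumbent is old, a step of length $t^{-4J-5}/\Gamma$ against the gradient stays in $D$ and gives

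$$W_t\ge y_t-\min_D\mu_t\ge t^{-8J-10}/(2\Gamma)\ge t^{-8J-11}. \tag{6}$$

*Step 3: Arbitrary incumbents.* This step does not use Assumption 2. Suppose that the ball of radius $\zeta$ about $x_b$ lies in $D$, and that $s_t(x)\ge\zeta|x-x_b|$ on this ball. Choose a unit vector $e$ with $e'\nabla\mu_t(x_b)\le0$, and put $x=x_b+\zeta e/\Gamma$. Then $\mu_t(x)-y_t\le\zeta^2/(2\Gamma)$ and $s_t(x)\ge\zeta^2/\Gamma$. Hence $W_t\ge\Psi(-\tfrac12,1)\,\zeta^2/\Gamma$.

In case (G), let $n$ be the number of design points in $D$, and take $\zeta=(C\sqrt n)^{-n}\prod_{i\ne b}|x_b-x_i|$. For large $C$, this is at most half the distance from $x_b$ to any other design point, so Lemma A(c) applies. At late search times we obtain

$$W_t\ge c\,(C\sqrt n)^{-2n}\prod_{i\ne b}|x_b-x_i|^2. \tag{7}$$

In case (M), let $\varrho$ be a sufficiently small lower bound on the distance from $x_b$ to the other design points. Lemma A(d), with $\zeta=c\varrho^{\nu-1}\le\varrho/2$, gives

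$$W_t\ge c\,\varrho^{2\nu-2}. \tag{8}$$

*Step 4: Proof of Lemma 2.* Let $t_1<\dots<t_j=t$ be the search times of $D$ from the latest refresh onward, so that $j\le J$. The incumbent is old at $t_1$, and (6) applies whenever it is old.

Suppose that it is not old at $t_i$, and let $w=\min_{i'<i}W_{t_{i'}}$. By (4), each point added since the refresh was at least $w/C$ from all earlier points. Thus the incumbent is at least $w/C$ from every other design point.

For late $t$, in case (G), the bound $w\ge\exp(-t^{2(i-1)})$ and (7) give $W_{t_i}\ge\exp(-t^{2i})$, since $n=O(t)$. In case (M), the bound $w\ge t^{-q}$ with $q\ge1$ and (8) give $W_{t_i}\ge t^{-2\nu q}$. Induction on $i$ proves Lemma 2. ∎

*Step 5: Proof of Lemma 3.* Suppose that a point $x\in B$ is chosen at a late search time $t'\le t$. By Lemma 1, $\mu_{t'}(x)-y_{t'}\ge\Delta/2$. Then (3) gives

$$s_{t'}(x)\ge\frac{\Delta}{\sqrt{8\log(\tau/W_{t'})}}. \tag{9}$$

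By Lemma 2, the right side is at least $t^{-J-1}$ in case (G) and at least $\Delta/\sqrt{9C_0\log t}$ in case (M). Lemma A(b) completes the proof. ∎

## Appendix D. Proof of Lemma 4

Fix $D=D_k$. For large $t$, set

$$\beta=d(J+3)+3,\qquad\lambda=t^{-\beta},\qquad\eta=\exp\{-(\beta+2)(\log t)^2\}.$$

Choose a deterministic $\eta$-net in $\mathcal U$, and let $\mathcal N_t$ consist of its elements with $\|u\|_\infty\ge t^{-J-2}$. Then $\log|\mathcal N_t|\le C(\log t)^{2d+2}$.

For $u\in\mathcal N_t$, the set $Z_u=\{x\in D:|u(x)|\le2\eta\}$ has volume less than $\lambda$. Otherwise Lemma A(e), with $q=\lceil\log t\rceil$, would give

$$\|u\|_\infty\le e^{-(\log t)^2}+C^q/\sqrt{q!}<t^{-J-2}.$$

Call a good refresh $t'\le t$ a *hit* for $u$ if the Hessian of $\mu_{t'}$ is bounded by $t$ on $D$ and $\nabla\mu_{t'}$ vanishes somewhere in $Z_u$.

Cover $Z_u$ by countably many cubes of total volume at most $\lambda$, and fix a point of $D$ in each. If a hit occurs in a cube of side $r$, the gradient at its fixed point has norm at most $t\sqrt d\,r$. Summing (5) over the cubes bounds the probability of a hit, given $\mathcal F_{t'-1}$, by $Ct^{d(J+3)}\lambda\le t^{-2}$.

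Put $M=\lceil(\log t)^{2d+2}\rceil$. The probability that some $u\in\mathcal N_t$ has at least $M$ hits is at most

$$|\mathcal N_t|\binom tM t^{-2M}\le\exp\{C(\log t)^{2d+2}-(\log t)^{2d+3}\}.$$

This is summable. Hence, for late $t$, every $u\in\mathcal N_t$ has fewer than $M$ hits.

Now suppose that $D$ is regular and that the point chosen at a late search time $t$ is farther than $\rho$ from $x^*$. By (9) and Lemma 2, $\|s_t\|_\infty\ge t^{-J-1}$. Some $u_0\in\mathcal U$ therefore vanishes on $X_t$ and has $\|u_0\|_\infty\ge t^{-J-1}$. Choose $u\in\mathcal N_t$ within $\eta$ of $u_0$.

Consider the refreshes $t'$ counted by $\ell_t(k)$, and let $\xi_{t'}\in X_t$ be the point added just after $t'$. Discard a fixed finite number of early refreshes. Also discard those with $s_{t'}(\xi_{t'})\ge\eta^3$, of which there are $O((\log t)^{2d+2})$ by Lemma A(b).

At a refresh all points are old. For each remaining $t'$, (6) and (3) give

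$$\eta^3<y_{t'}-\min_D\mu_{t'}\le W_{t'}\le\big(y_{t'}-\mu_{t'}(\xi_{t'})\big)^++\eta^3.$$

It follows that $\mu_{t'}(\xi_{t'})\le\min_D\mu_{t'}+\eta^3$.

By regularity and $C^2$ convergence, $\mu_{t'}$ has an interior minimizer $w_{t'}$ and satisfies $\mu_{t'}(x)-\mu_{t'}(w_{t'})\ge c|x-w_{t'}|^2$ on $D$, with $c$ independent of $t'$. Thus $|\xi_{t'}-w_{t'}|\le C\eta^{3/2}$. Since $u_0(\xi_{t'})=0$, we get $|u(w_{t'})|\le\eta+C\eta^{3/2}\le2\eta$.

Every remaining refresh is therefore a hit for $u$. Hence $\ell_t(k)=O((\log t)^{2d+2})$, which is less than $(\log t)^{2d+3}$ for late $t$. ∎

## Appendix E. Proof of Lemma 5

Let $x,x'$ be candidates in different regions. We first show that, on the event of infinitely many iterations, $a_\infty(x)/a_\infty(x')$ equals any given constant with probability zero.

Fix a nonempty union $\mathcal R$ of regions and a time $T$. Let $A$ be the event that each region in $\mathcal R$ is selected infinitely often and that the others receive no new point after $T$. Countably many such events cover the event in question.

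Condition on $\mathcal F_T$. This fixes the set $X$ of design points outside $\mathcal R$ at time $T$. For this fixed $X$, let $Y$ be the prior regression of $\mathbf y_g$ on the values of $f$ on $\mathcal R\cup X$, and let $V$ be the residual covariance.

Under the prior, $Y$ is a nondegenerate Gaussian vector. Indeed, $\operatorname{Cov}(b'\mathbf y_g,f(\cdot))=b'\mathbf g(\cdot)$ vanishes on a region only if $b=0$. The vector $Y$ remains nondegenerate given $\mathcal F_T$, since that history consists of finitely many noisy observations.

As long as all observations are taken on $\mathcal R\cup X$,

$$\mathbb E[\mathbf y_g\mid\mathcal F_t]=\mathbb E[Y\mid\mathcal F_t],\qquad\operatorname{Var}(\mathbf y_g\mid\mathcal F_t)=V+\operatorname{Var}(Y\mid\mathcal F_t).$$

On $A$, Appendix B and the diverging floor show that the conditional variance of each value of $f$ on $\mathcal R\cup X$ tends to zero. The same holds for $Y$, which is a mean-square limit of linear combinations of these values. The two conditional moments above thus converge to $Y$ and $V$. Consequently, on $A$ and for some index $i$,

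$$a_\infty(x)=\Psi\big((\mathbf g(z_i)-\mathbf g(x))'\mathbf G^{-1}Y,\ \sigma_x\big),$$

where $\sigma_x>0$ is determined by $\mathcal F_T$. The same formula holds for $x'$ with the same $i$.

For each $i$, the two linear forms in $Y$ have a joint density, by Assumption 1(a). Since $\Psi$ is strictly increasing in its first argument, any fixed ratio has probability zero. In particular, the ratio almost surely avoids all numbers $p(c')/p(c)$ and $e^{q/v}$ with $c,c',q$ integers.

(i) Suppose that some count is bounded. Every $gEI_t(x)$ converges, and the largest limit is positive. A candidate selected infinitely often attains this limit, so its count is eventually constant. Two such candidates in different regions would have a ratio of the form $p(c')/p(c)$. Hence only one region is selected infinitely often.

(ii) Suppose that all counts diverge. Then

$$-\log gEI_t(x)=c_t(x)/v-5-\log a_\infty(x)+o(1).$$

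Since no ratio equals $e^{q/v}$, the levels of different regions always differ by at least a fixed positive amount. Every late iteration therefore selects the region of smallest level. ∎

## Appendix F. Proof of Theorem 1

(a) It suffices to rule out case (ii) of Lemma 5, so suppose that it holds. Choose $\rho$ so small that, in each region, the closed ball of radius $\rho$ about $x_k^*$ misses the neighborhoods of the remote candidates and lies inside the neighborhoods of the other candidates.

Assumption 2 gives $\sum_k\ell_t(k)\ge t/J-2$. There are therefore arbitrarily late refreshes $t$ that are followed by an iteration in a region $D_k$ with $\ell_t(k)\ge t/(2JK)$. Fix one that is sufficiently late. For as long as $D_k$ continues to be selected,

$$\ell_{t'}(k)\ge\ell_t(k)+(t'-t)/J-1\ge t'/(2JK)-1\ge(\log t')^{2d+3}.$$

By Lemma 4, the counts of its remote candidates do not change during this period. By Lemma 3, they are $O((\log t')^{d+1})$, while its other candidates have counts of at least $\ell_{t'}(k)-O((\log t')^{d+1})$.

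The level of $D_k$ is thus attained at a remote candidate and stays constant. The other levels also stay constant, so $D_k$ is selected again. By induction it is selected forever. This contradicts the divergence of the counts in the other regions.

(b) If there are finitely many iterations, there is nothing to prove. Otherwise, by Lemma 5, it suffices to find a bounded count. This is immediate if the regular region is selected finitely often, so suppose that it is selected infinitely often.

The following recursion adapts an idea of Yarotsky (2013). At the search time when the region has $n$ points, let $L_n=\log(1/W_t)$ and

$$P_n=\max_{b\le n}\sum_{i\le n,\ i\ne b}\log\frac{\operatorname{diam}D}{|x_b-x_i|}.$$

By (7), $L_n\le2P_n+Cn\log n$ for large $n$. By (4), the new point $\xi$ is at least $e^{-L_n}/C$ from all earlier points. If $x_j$ is the nearest of these, then $|\xi-x_i|\ge|x_j-x_i|/2$ for every $i$. Considering $\xi$ and the earlier points separately in the maximum gives

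$$P_{n+1}\le P_n+L_n+Cn\le3P_n+C'n\log n.$$

Thus $L_n=O(3^n)$. By (9), a late point in the neighborhood of a remote candidate must have $s_t\ge c\,3^{-n/2}$. However, Lemma A(e) gives $\|s_t\|_\infty\le C^n/\sqrt{n!}$. The count of that candidate is therefore bounded.

(c) By (a) or (b), there are $j$ and $n$ such that the event $A$, on which $D_j$ receives exactly $n$ design points in total, has positive probability.

Condition on $\mathbf y_g$, on the processes $h_k$ with $k\ne j$, and on the sequence of standardized noise variables. The run is then a deterministic function of the values of $h_j$ at sequentially chosen points. Condition also on the first $n$ of these values, or on all of them if there are fewer.

This information determines whether $A$ occurs. On $A$, it determines every design point, every sample mean and $\inf_if(x_i)$. At any unsampled point of $D_j$, the conditional law of $f$ is still a nondegenerate normal law. With positive probability, that value is below $\inf_if(x_i)-M$ and also below the limit of the best sample mean, if a finite limit exists. ∎

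## Appendix G. Proof of Theorem 2

Some region is selected infinitely often. Its design is dense by Lemma 1 and Lemma A(d), so all its gEI values tend to zero. As it keeps being selected, all gEI values tend to zero. We are therefore in case (ii) of Lemma 5, and every region is selected infinitely often.

*Switches and levels.* Let $I_t=\min_kI_t(k)$. A late iteration starts in a region at level $I_t$ and raises that region's level by at most $n_{\max}/v$. Hence, for some $C_*$ and all $k$ and $t$,

$$I_t\le I_t(k)\le I_t+C_*. \tag{10}$$

Each late switch requires a strict increase of $I_t$, which takes values in a finite union of arithmetic progressions. Conversely, by (10), an increase of $I_t$ by more than $C_*$ requires new points in every region, and hence a switch. Thus $S_t/I_t$ is eventually bounded above and away from zero.

*Upper bound.* Apply Lemma 3 to the neighborhood that defines $\Delta_j$. For late $t$,

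$$vI_t\le2C_1\big(\sqrt{\log t}/\Delta_j\big)^{d/\nu}. \tag{11}$$

*Lower bound.* Fix any region $D_k$, and write $n=n_t(k)$. Two of its last $\lfloor n/2\rfloor$ points are within $Cn^{-1/d}$ of each other. If the later one was chosen at time $t'$, then (4) gives $W_{t'}\le Cn^{-1/d}$.

Almost surely $\omega_k>0$. For late $t$, Lemma 1 gives $\mu_{t'}-y_{t'}\le2\omega_k$ on $D_k$. By (3),

$$2\omega_k\,\mathbb P\big(s_{t'}(x)Z\ge4\omega_k\big)\le Cn^{-1/d}\qquad(x\in D_k),$$

where the probability is over $Z$ alone. Since $\mathbb P(Z\ge\sqrt{(\log n)/d})=n^{-1/(2d)-o(1)}$, this forces $\|s_{t'}\|_\infty\le4\omega_k\sqrt{d/\log n}$.

By Lemma A(d), every point of $D_k$ is within $C(\omega_k/\sqrt{\log n})^{1/\nu}$ of a design point, with $C$ deterministic. Each candidate's neighborhood contains a fixed ball. Counting the design points in this ball and using (10), we obtain, for late $t$ and a deterministic $c_1>0$,

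$$vI_t\ge c_1\big(\sqrt{\log n_t(k)}/\omega_k\big)^{d/\nu}. \tag{12}$$

Some region has $n_t(k)\ge t/(2K)$, so (11) and (12) prove (1). Comparing the same two inequalities for a fixed $k$ proves (2).

For the last assertion, choose an interior point $x_k^\circ$ in each region such that $|x-x_k^\circ|^2$ makes that region regular. Consider the function equal to $|x-x_1^\circ|^2-1$ on $D_1$ and to $Q|x-x_k^\circ|^2$ on each other region $D_k$. For large $Q$, every function in a small $C^2$ neighborhood of it has its global minimum in $D_1$, has $D_2$ regular, and satisfies $C_2(\omega_1/\Delta_2)^2<\gamma$. This neighborhood has positive prior probability. ∎

## References

Bect J, Bachoc F, Ginsbourger D (2019) A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25(4A):2883–2919.

Birman MS, Solomyak MZ (1967) Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sbornik* 2(3):295–317.

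Bull AD (2011) Convergence rates of efficient global optimization algorithms. *J. Machine Learning Res.* 12:2879–2904.

Dondjio O, Karvonen T (2026) Bayesian optimization for inhomogeneous functions via locally adaptive kernels. arXiv:2611.30653.

Jones DR, Schonlau M, Welch WJ (1998) Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13:455–492.

Kühn T (2011) Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27:489–499.

Li Y, Siegel JW (2024) Entropy-based convergence rates of greedy algorithms. *Math. Models Methods Appl. Sci.* 34.

Liu Y (2027) Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.

Meng Q, Wang S, Ng SH (2022) Combined global and local search for optimization with Gaussian process models. *INFORMS J. Comput.* 34(1). arXiv:2107.03217.

Quan N, Yin J, Ng SH, Lee LH (2013) Simulation optimization via kriging: A sequential search using expected improvement with computing budget constraints. *IIE Trans.* 45(7):763–780.

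Ryzhov IO (2016) On the convergence rates of expected improvement methods. *Oper. Res.* 64(6):1515–1528.

Vazquez E, Bect J (2010) Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* 140:3088–3095.

Wang S, Xia J, Wang H, Ng SH (2026) Principled design of expected improvement for continuous simulation optimization. arXiv:2610.18434.

Yarotsky D (2013) Examples of inconsistency in optimization by expected improvement. *J. Global Optim.* 56:1773–1790.
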